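# WHERE THE REGULARIZATION PATH OF A NONCONVEX LOSS ENDS

Claude

*Autonomous unpublished manuscript*

Rank-based regression and regression with noisy covariates minimize an indefinite quadratic form plus a sparsity penalty. The objective is unbounded below, yet path following succeeds when the regularization parameter is large enough. We ask how far the path can be followed, and give an exact answer for independent Gaussian covariates with $d/n\to\infty$ and sparsity $s=o(n/\log(d/n))$. There are two thresholds, both explicit multiples of $\sqrt{2\log(d/n)/n}$. With the $\ell_1$ penalty and small step sizes, the method is consistent above the first threshold. Between the two it converges to an explicit inflated version of the true parameter. Below the second it never terminates and its objective tends to $-\infty$. SCAD and MCP follow the same curve as long as an explicit condition on their concavity holds. For the Kendall's tau loss the cause is a hidden negative ridge of size $\pi/3-1$.

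**1. Introduction.** Wang, Liu and Zhang (2014) analyze an approximate path following method for objectives that include

$$\phi_\lambda(\beta)=\mathcal L(\beta)+\mathcal P_\lambda(\beta),\qquad \mathcal L(\beta)=\tfrac12(1,-\beta^T)\widehat K(1,-\beta^T)^T. \tag{1.1}$$

Here $\widehat K$ is an estimate of the covariance matrix of $(Y,X)$ built from Kendall's tau. Their guarantees cover the path down to $\lambda=C\|\beta^*\|_1\sqrt{\log d/n}$. When the covariate block of $\widehat K$ is indefinite, (1.1) has no minimizer for any $\lambda$. The path is then a branch of local solutions, and such a branch need not reach $\lambda=0$. Anyone who tunes $\lambda$ over a grid needs to know where it stops. To our knowledge this question has not been studied.

Put $w=\sqrt{2\log(d/n)/n}$. Our results are easiest to state for the $\ell_1$ penalty when $\operatorname{Var}(Y)=1$, $\|\beta^*\|_2\to B>0$ and $\|\beta^*\|_\infty\to0$.

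- Computationally, the path ends at
$$\lambda_{\rm end}=\Big(\frac\pi3-1\Big)\Big\{\Big(\frac{9B^2}{\pi^2}\Big)^{1/3}+\Big(1-\frac{9B^2}{\pi^2}\Big)^{1/3}\Big\}^{3/2}w. \tag{1.2}$$
The method terminates for targets above this level and diverges for targets below it.
- Statistically, we find the limit of the output at every level above (1.2), and the exact level at which consistency is lost. Past that level the coefficients grow beyond their true values. For $B^2=1/2$ they have nearly doubled when the path ends.

Both results also hold, with other constants, for the corrected Lasso loss of Loh and Wainwright (2012). The closest earlier work is of three kinds.

(i) Existing theory for these losses takes $\lambda$ above a sufficiently large multiple of the noise level (Loh and Wainwright, 2012, 2015; Wang, Liu and Zhang, 2014; Cai and Zhang, 2018). It gives neither the critical constant nor the behavior below it.

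(ii) Below the noise level, sharp results are known for convex least squares with Gaussian design. There even the endpoint $\lambda\downarrow0$ of the Lasso path is consistent for sufficiently sparse signals (Wang, Donhauser and Yang, 2022). Our results show that this benign overfitting fails for both nonconvex losses.

(iii) Restricted spectral norm bounds for Kendall's tau (Han and Liu, 2017; Barber and Kolar, 2018) do not tend to zero at the sparsity $w^{-2}$ that matters here. We need an expansion with a vanishing remainder at that sparsity. Its leading terms are those in the spectral law found by Bandeira, Lodhia and Rigollet (2017) for $d\asymp n$.

We describe the problems in §2 and the method in §3. The theorems are stated in §4 and proved in §5. We discuss their scope in §6 and evaluate the constants in §7. The appendices contain the probabilistic estimates.

**Notation:** Let $S=\operatorname{supp}(\beta^*)$, $s=|S|\ge1$ and $\Lambda=\log(d/n)$, so that $w^2=2\Lambda/n$. We write $\|\cdot\|$ for the Euclidean norm and
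$$\|v\|_*=\|v\|+w\|v\|_1 .$$
A symmetric random matrix $W$ is *negligible* if $\sup\{|v^TWv'|:\|v\|_*,\|v'\|_*\le1\}\to0$ in probability. "With high probability" means with probability tending to one. Constants $C$ do not depend on $n$.

**2. Two Nonconvex Learning Problems.** We have $n$ independent samples with $X\sim N(0,I_d)$ and $Y=X^T\beta^*+{}$independent centered Gaussian noise, normalized so that $\operatorname{Var}(Y)=1$. The covariance matrix of $(Y,X)$ is $\Sigma$, and index $0$ refers to $Y$.

2.1. *Penalty.* We use the penalty class of Wang, Liu and Zhang (2014). Thus $\mathcal P_\lambda(\beta)=\lambda\|\beta\|_1+\mathcal Q_\lambda(\beta)$ with $\mathcal Q_\lambda(\beta)=\sum_jq_\lambda(\beta_j)$, where

(a) $q_\lambda$ is even and concave, $q_\lambda(0)=0$, and $q'_\lambda$ is $\zeta$-Lipschitz for a fixed $\zeta\in[0,1)$;

(b) $|q_\lambda'|\le\lambda$ and $|q'_\lambda-q'_{\lambda'}|\le|\lambda-\lambda'|$.

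The class contains the $\ell_1$ penalty ($\zeta=0$), SCAD and MCP. By (b), the penalty on each coordinate is nonnegative and nondecreasing in $\lambda$.

2.2. *Loss Functions.* The *elliptical design loss* is (1.1) with
$$\widehat K_{jl}=\widehat\sigma_j\widehat\sigma_l\sin(\pi\widehat\tau_{jl}/2),$$
where $\widehat\tau$ is the sample Kendall's tau matrix. The scale estimates may be any that satisfy $\max_j|\widehat\sigma_j-1|\to0$ in probability. Catoni's estimates qualify (Wang, Liu and Zhang, 2014, Corollary E.2).

The *corrected Lasso loss* applies when $X$ is observed with independent $N(0,(\mu-1)I_d)$ errors, for a fixed known $\mu>1$. Then $\widehat K$ is the sample second moment matrix of the observations, with $(\mu-1)I_d$ subtracted from its covariate block.

**3. Approximate Path Following Method.** We recall the method. Fix $\eta\in(0,1)$ and set $\lambda_t=\eta^{t-N}\lambda_{\rm tgt}$ for $t=1,\dots,N$. The first stage starts at $0$, and each later stage starts where the previous one stopped. With $\widetilde{\mathcal L}=\mathcal L+\mathcal Q_\lambda$, one step moves from $x$ to the minimizer $x^+$ of

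$$\psi(y)=\widetilde{\mathcal L}(x)+\nabla\widetilde{\mathcal L}(x)^T(y-x)+\tfrac L2\|y-x\|^2+\lambda\|y\|_1 .$$

The line search starts from the larger of $L_{\min}$ and half the previous $L$, and doubles $L$ until $\phi_\lambda(x^+)\le\psi(x^+)$. A stage stops when

$$\omega_\lambda(\beta)=\min_{\xi\in\partial\|\beta\|_1}\|\nabla\widetilde{\mathcal L}(\beta)+\lambda\xi\|_\infty$$

is at most $\lambda_t/4$, or at most $\epsilon_{\rm opt}$ in the last stage. The output, if there is one, is $\widehat\beta$.

**4. Theoretical Results.**

4.1. *Assumptions.* The first assumption says that $\widehat K$ fluctuates like a sample covariance matrix, amplified by a factor $\mu>1$.

**Assumption 4.1.** There are $n$ independent copies of a centered score vector $(V_0,V_1,\dots,V_d)$, with covariance $\Gamma$, such that the following hold.

(a) $V_1,\dots,V_d$ are i.i.d. from a fixed law with variance $1$ and $\mathbb Ee^{hV_1}\le e^{h^2/2}$ for all $h$. The score $V_0$ has bounded sub-Gaussian norm, and $(V_0,V_S)$ is independent of the remaining scores.

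(b) For a fixed $\mu>1$, the matrix $\widehat K-\Sigma-\mu(\widehat\Gamma-\Gamma)$ is negligible. Here $\widehat\Gamma$ is the sample second moment matrix of the scores, with or without centering.

(c) With $\beta^\circ_j=\mathbb EV_0V_j$, we have $\mathbb EV_0^2-\|\beta^\circ\|^2\to\sigma^2>0$ and $\|\beta^*-\beta^\circ\|\to\delta>0$.

**Assumption 4.2.** We have $d/n\to\infty$ and $sw^2\to0$. The target is $\lambda_{\rm tgt}=\mu\rho w$ for a fixed *level* $\rho>0$. The method uses $N\to\infty$, $0<\epsilon_{\rm opt}=o(w)$ and $L_{\min}\to\infty$.

The usual starting value $\lambda_0=\|\nabla\mathcal L(0)\|_\infty$ gives $N\to\infty$ when $\|\beta^*\|$ is bounded away from zero. The condition on $L_{\min}$ differs from the original method, which takes it small. It may grow arbitrarily slowly.

**Proposition 4.3.** If $d/n\to\infty$ and $sw^2\to0$, both losses satisfy Assumption 4.1(a) and (b). For the elliptical design loss,
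$$\mu=\frac\pi3,\qquad \mathbb EV_0^2=1,\qquad\beta_j^\circ=\frac6\pi\arcsin\frac{\beta_j^*}2 .$$
For the corrected Lasso loss, $\mu$ is as in §2.2, $\mathbb EV_0^2=1/\mu$ and $\beta^\circ=\beta^*/\mu$.

PROOF. See Appendix B. □

Part (c) then holds for every fixed signal with $0<\|\beta^*\|<1$, and for the diffuse signals of §1.

4.2. *Main Theorems.* Define
$$c=1-\frac1\mu,\qquad g=(1-c)\delta,\qquad e=\frac{\beta^*-\beta^\circ}{\|\beta^*-\beta^\circ\|},\qquad\Psi(r)=\sqrt{\sigma^2+r^2}\,\Big(c+\frac gr\Big).$$
The two critical levels are
$$\rho_0=\Psi(\delta)=\sqrt{\sigma^2+\delta^2},\qquad\rho_{\rm end}=\min_{r\ge\delta}\Psi(r).$$
The derivative of $\Psi$ has the sign of $cr^3-g\sigma^2$. So the minimum is attained at $r_{\rm end}=\max\{\delta,(g\sigma^2/c)^{1/3}\}$, and

$$\rho_{\rm end}=\begin{cases}\{(c\sigma)^{2/3}+g^{2/3}\}^{3/2}&\text{if }(1-c)\sigma^2>c\delta^2,\\ \rho_0&\text{otherwise.}\end{cases} \tag{4.1}$$

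For $\rho>\rho_{\rm end}$ put $r(\rho)=\min\{r\ge\delta:\Psi(r)\le\rho\}$. This function is nonincreasing, and it equals $\delta$ exactly when $\rho\ge\rho_0$.

4.2.1. *Computational Theory.*

**Theorem 4.4** (End of the Path). Let Assumptions 4.1 and 4.2 hold.

1. If $\rho>\rho_{\rm end}$ and $\zeta r(\rho)<\delta$, then with high probability every stage terminates.
2. Let $\rho<\rho_{\rm end}$ and $\zeta r_{\rm end}<\delta$, and suppose that no grid level $\rho\eta^{-i}$ equals $\rho_{\rm end}$. For every fixed $M$, with high probability some iterate has norm above $M$, and the method returns no output with $\phi_{\lambda_{\rm tgt}}(\widehat\beta)>-M$.
3. In the setting of result 2 with the $\ell_1$ penalty, with high probability some stage never terminates, and the objective along that stage tends to $-\infty$.

PROOF. See §5. □

The elliptical design loss always falls in the first case of (4.1). Indeed $(1-c)|\beta_j^*|\le|\beta_j^\circ|\le|\beta_j^*|$, so $1-\|\beta^\circ\|^2\ge\|\beta^*\|^2-\|\beta^\circ\|^2\ge\|\beta^*-\beta^\circ\|^2/c$. For diffuse signals $\delta=cB$ and $\sigma^2=1-9B^2/\pi^2$, which gives (1.2).

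For the corrected Lasso with $\|\beta^*\|\to B$, the second case of (4.1) occurs when $B^2\ge\mu/\{1+(\mu-1)^3\}$. The method then passes directly from consistency to divergence.

4.2.2. *Statistical Theory.*

**Theorem 4.5** (Limit of the Path). Under Assumptions 4.1 and 4.2, if $\rho>\rho_{\rm end}$ and $\zeta r(\rho)<\delta$, then
$$\|\widehat\beta-\beta^*-\{r(\rho)-\delta\}e\|\to0\quad\text{in probability.}$$
In this range, $\widehat\beta$ is consistent if and only if $\rho\ge\rho_0$.

PROOF. See §5. □

The limit does not depend on the penalty. The condition $\zeta r(\rho)<\delta$ is automatic for the $\ell_1$ penalty, and for every penalty when $\rho\ge\rho_0$. In particular, for the elliptical design loss the method is consistent whenever $s\log(d/n)=o(n)$, with a target that has no factor $\|\beta^*\|_1$.

At small levels the inconsistency does not depend on the algorithm. Every stationary point of (1.1) satisfies $\|\nabla\mathcal L(\beta)\|_\infty\le\lambda$, whatever the penalty.

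**Proposition 4.6.** Under Assumptions 4.1 and 4.2, with high probability $\phi_\lambda$ is unbounded below for every $\lambda$. For fixed $M$, uniformly over $\beta$ with $\|\beta\|_*\le M$ and $\|\nabla\mathcal L(\beta)\|_\infty\le\lambda_{\rm tgt}$,
$$\|\beta-\beta^*\|\ge(\delta-\rho)/c-o_P(1).$$

PROOF. See §5. □

**5. Proof of Main Results.** Below the noise level, many tiny coefficients can absorb part of the residual while having almost no Euclidean norm. They weaken the curvature of the data term and leave the negative ridge intact. We show that the iterates follow the gradient flow of a function of one variable that records this effect.

Let $A$ be the $n\times d$ matrix with entries $V_{ij}/\sqrt n$, and let $\varepsilon_i=(V_{i0}-\sum_j\beta_j^\circ V_{ij})/\sqrt n$. Center $\varepsilon$ and the columns of $A$ if $\widehat\Gamma$ is centered.

**Lemma 5.1.** Let Assumption 4.1(a) hold, with $d/n\to\infty$ and $sw^2\to0$. For (ii) and (iii), let Assumption 4.1(c) hold as well.

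(i) For fixed $\gamma>0$, with high probability $\|Au\|\le(2+\sqrt\gamma)(\|u\|+w\|u\|_1/\sqrt\gamma)$ for all $u$.

(ii) Uniformly in $a\in\mathbb R$ and $u\in\mathbb R^d$,
$$\|a\varepsilon-Au\|\ge\sqrt{a^2\sigma^2+\|u\|^2}-w\|u\|_1-o_P(1)(|a|+\|u\|_*).$$

(iii) Uniformly in $(a,r)\ne0$, the vector $z=a\varepsilon-rAe$ has norm $(1+o_P(1))\sqrt{a^2\sigma^2+r^2}$, and there is $f$ with
$$w\|f\|_1=1,\qquad\|f\|=o(1),\qquad\big\|Af-z/\|z\|\big\|=o_P(1).$$

PROOF. See Appendix A. □

The rest of the argument is deterministic. It suffices to prove each conclusion along a further subsequence of an arbitrary subsequence, so we treat the $o_P(1)$ terms as $o(1)$. *Bounded* will mean bounded in $\|\cdot\|_*$, and all $o(1)$ terms are uniform on bounded sets. A bounded vector $v$ supported on $S$ has $w\|v\|_1=o(1)$. This applies to $\beta^*$, $\beta^\circ$ and $e$.

Divide the objective, $\lambda$, $L$ and the tolerances by $\mu$, and drop a bounded additive constant. The iterates do not change. A stage at level $\rho$ now has $\lambda=\rho w$, and the concavity is $\bar\zeta=(1-c)\zeta$, so $c+\bar\zeta<1$. With $u=\beta-\beta^\circ$, Assumption 4.1 gives

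$$\mathcal L(\beta)=\tfrac12\|\varepsilon-Au\|^2-\tfrac c2\|u\|^2-g\,e^Tu+(1,-\beta^T)W(1,-\beta^T)^T \tag{5.1}$$

with $W$ negligible. Define the Huber function $H_\rho(x)=\min_{\ell\ge0}\{\frac12(x-\ell)_+^2+\rho\ell\}$ for $x\ge0$, and put

$$G(r,z)=H_\rho\big(\sqrt{\sigma^2+r^2+z^2}\big)-\tfrac c2r^2-gr-\tfrac{c+\bar\zeta}2z^2,\qquad F(r)=G(r,0).$$

The function $F(r)+cr^2/2$ is convex, and $F$ has the Lipschitz derivative

$$F'(r)=\big(\min\{1,\rho/\sqrt{\sigma^2+r^2}\}-c\big)r-g. \tag{5.2}$$

This derivative is negative on $[0,\delta)$ and has the sign of $\rho-\Psi(r)$ for $r>\delta$. There are therefore two cases.

- If $\rho>\rho_{\rm end}$, then $F'<0$ on $[0,r(\rho))$ and $r(\rho)$ is a strict local minimizer.
- If $\rho<\rho_{\rm end}$, then $\sup_{r\ge0}F'(r)<0$.

**Lemma 5.2.** Fix a level $\rho$ and write $\phi=\phi_{\rho w}$. If $\beta=\beta^\circ+u$ is bounded and $u=re+z$ with $z\perp e$, then

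$$\phi(\beta)\ge G(r,\|z\|)-o(1)\ge F(r)-\tfrac12\|z\|^2-o(1), \tag{5.3}$$
$$\phi(\beta)\ge\rho w\|u\|_1-\tfrac12\|u\|^2-g\|u\|-o(1). \tag{5.4}$$

For bounded $r$ there is a bounded point $b(r)$ with

$$\|b(r)-\beta^\circ-re\|=o(1),\qquad\phi(b(r))\le F(r)+o(1). \tag{5.5}$$

For bounded $x$ and $y$,

$$\widetilde{\mathcal L}(y)\ge\widetilde{\mathcal L}(x)+\nabla\widetilde{\mathcal L}(x)^T(y-x)-\tfrac12\|y-x\|^2-o(1). \tag{5.6}$$

PROOF. Put $\ell=w\|u\|_1$. Outside $S$ we have $\beta_j=u_j=z_j$, so $\mathcal P_\lambda(\beta)\ge\rho\ell-\bar\zeta\|z\|^2/2-o(1)$. With (5.1) this gives (5.4). Lemma 5.1(ii) and the definition of $H_\rho$ then give (5.3).

For (5.5), let $\nu=\sqrt{\sigma^2+r^2}$, take $f$ from Lemma 5.1(iii) with $a=1$, and set $b(r)=\beta^\circ+re+(\nu-\rho)_+f$. Its residual has norm $\min\{\nu,\rho\}+o(1)$, and its penalty is at most $\rho(\nu-\rho)_++o(1)$.

Finally, (5.6) follows from (5.1) and $c+\bar\zeta<1$. □

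**Lemma 5.3.** For a step $h=x^+-x$, all $t\in[0,1]$ and large $n$,

$$\phi(x+th)\le\phi(x)-tL\|h\|^2/4. \tag{5.7}$$

If $x$ and $y$ are bounded and $\alpha=1/L$, then

$$\|y-x^+\|^2-\|y-x\|^2\le2\alpha\big\{\phi(y)-\phi(x^+)+\tfrac12\|y-x\|^2+o(1)\big\}. \tag{5.8}$$

PROOF. Strong convexity gives $\psi(x^+)\le\psi(y)-\frac L2\|y-x^+\|^2$. Together with the acceptance rule and (5.6), this is (5.8). Taking $y=x$ gives
$$\nabla\widetilde{\mathcal L}(x)^Th+\lambda(\|x^+\|_1-\|x\|_1)\le-L\|h\|^2 .$$
The acceptance rule also gives $h^T\nabla^2\mathcal L\,h\le(L+\bar\zeta)\|h\|^2$. Since $\mathcal L$ is quadratic, $\mathcal Q_\lambda$ is concave and the norm is convex,
$$\phi(x+th)-\phi(x)\le\{-tL+t^2(L+\bar\zeta)/2\}\|h\|^2 .$$
This implies (5.7) once $L\ge2\bar\zeta$. □

Join consecutive iterates by segments. By (5.7) and monotonicity in $\lambda$, the current objective on this polygon never exceeds $\mathcal L(0)=O(1)$. We use three consequences.

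*Confinement.* Starting from a bounded point, the polygon stays bounded as long as $\|u\|\le R$. Indeed, by (5.4) it cannot reach $w\|u\|_1=C_R$ for a large constant $C_R$.

*Short steps.* A step from a bounded point has length $o(1)$. To see this, apply (5.7) with $t=\min\{1,1/\|h\|\}$. Confinement and (5.4) give $L\min\{\|h\|^2,\|h\|\}\le C$, and $L\to\infty$.

*Termination.* For fixed $n$, the values of $L$ are bounded above, because $\nabla\widetilde{\mathcal L}$ is Lipschitz. The optimality condition for $x^+$ bounds $\omega_\lambda(x^+)$ by a multiple of $\|h\|$. So by (5.7), a stage either terminates or has objective tending to $-\infty$.

In the next lemma we ignore the stopping rule. We give the $k$th iterate $\beta^k$ of a stage the clock time $\theta_k$, the sum of the step sizes $1/L$ used to reach it. Deducing a limiting flow from an inequality such as (5.8) is an idea from the theory of gradient flows (Sandier and Serfaty, 2004; Ambrosio, Gigli and Savaré, 2008).

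**Lemma 5.4.** Suppose a stage at a fixed level starts at a bounded point within $o(1)$ of $\beta^\circ+r_0e$. Let $\bar r$ solve $\bar r'=-F'(\bar r)$ with $\bar r(0)=r_0$. For every fixed $T$, the iterates with $\theta_k\le T$ are bounded, and

$$\max_{\theta_k\le T}\|\beta^k-\beta^\circ-\bar r(\theta_k)e\|=o(1), \tag{5.9}$$
$$\sup_{\theta_k\ge T+1}\phi(\beta^k)\le F(\bar r(T))+o(1). \tag{5.10}$$

PROOF. Put $p_k=\beta^\circ+\bar r(\theta_k)e$, $E_k=\|\beta^k-p_k\|^2$, $h_k=\beta^{k+1}-\beta^k$ and $\alpha_k=\theta_{k+1}-\theta_k$. We work until time $T$ or until $E_k$ first exceeds $1$. By confinement and short steps, all the points involved are bounded.

Write $\bar r_+=\bar r(\theta_{k+1})$ and $q=p_{k+1}-p_k$. Then $q=-\alpha_kF'(\bar r_+)e+O(\alpha_k^2)$. By (5.3) and the convexity of $F+cr^2/2$,
$$\phi(\beta^{k+1})\ge F(\bar r_+)+F'(\bar r_+)e^T(\beta^{k+1}-p_{k+1})-\tfrac12E_{k+1}-o(1).$$

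Apply (5.8) with $y=b(\bar r_+)$. By (5.5) its right side is at most
$$2q^T(\beta^{k+1}-p_{k+1})+\alpha_k\{E_{k+1}+2E_k+o(1)\}.$$
Its left side equals
$$E_{k+1}-E_k-2q^T(p_k-\beta^k)-\|q\|^2-2(y-p_{k+1})^Th_k .$$
When moved to the right, the terms containing $q$ add up to $2q^Th_k-\|q\|^2$. Both $q$ and $y-p_{k+1}$ are $o(1)$. Hence
$$E_{k+1}\le E_k+o(1)\|h_k\|+\alpha_k\{E_{k+1}+2E_k+o(1)\}.$$

By (5.7) and (5.4), $\sum_k\|h_k\|^2/\alpha_k\le C$. Cauchy–Schwarz then gives $\sum_k\|h_k\|\le C\sqrt{T+1}$. The discrete Gronwall inequality yields $\max_kE_k=o(1)$. In particular $E_k$ never exceeds $1$, and (5.9) follows.

For (5.10), fix $\kappa\in(0,1)$ and sum (5.8) with $y=b(\bar r(T))$ over the steps inside $[T,T+\kappa]$. By (5.9), the left side is at least $-o(1)$, and $\|y-\beta^k\|\le C\kappa+o(1)$ on these steps. Their sizes sum to $\kappa+o(1)$. Since the objective decreases, it is at most $F(\bar r(T))+C\kappa^2+o(1)$ from then on. Let $\kappa\to0$. □

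We next identify the points at which a stage can stop.

**Lemma 5.5.** Fix a level $\rho$.

(i) If $\beta$ is bounded, lies within $o(1)$ of $\beta^\circ+re$, and has $\omega_\lambda(\beta)=o(w)$, then $F'(r)=0$.

(ii) For the $\ell_1$ penalty and large $n$, every $\beta\in\mathbb R^d$ with $\omega_\lambda(\beta)\le\lambda/4$ has $\phi(\beta)\ge-C$.

PROOF. (i) By (5.6) and convexity of the norm, $\phi(y)\ge\phi(\beta)-\frac12\|y-\beta\|^2-o(1)$ for bounded $y$. Take $y=b(r')$ and use (5.3) and (5.5). This gives $F(r')\ge F(r)-\frac12(r'-r)^2$ for every $r'$, so $F'(r)=0$.

(ii) We may assume $\phi(\beta)\le0$, so that $\mathcal L(\beta)\le0$. Then (5.1) gives
$$\|\varepsilon-Au\|^2\le c\|u\|^2+2g\|u\|+o(1)(1+\|u\|_*)^2 .$$
Since $c<1$, comparison with Lemma 5.1(ii) shows that $\|\beta\|_*\le C(1+w\|\beta\|_1)$.

Let $r'=-g/c$ and $\beta'=\beta^\circ+r'e+\sqrt{\sigma^2+r'^2}\,f$, with $f$ from Lemma 5.1(iii) for the pair $(1,r')$. This point is bounded and its residual is $o(1)$. By (5.1) and Lemma 5.1(i), $|\nabla\mathcal L(\beta')^Tv|\le o(1)\|v\|_*$ for all $v$. A quadratic function satisfies
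$$\mathcal L(\beta)-\mathcal L(\beta')=\tfrac12\{\nabla\mathcal L(\beta)+\nabla\mathcal L(\beta')\}^T(\beta-\beta'),$$
and $\|\nabla\mathcal L(\beta)\|_\infty\le5\lambda/4$. Therefore $\phi(\beta)\ge(3\rho/8-o(1))w\|\beta\|_1-C$. □

**Lemma 5.6.** For every sufficiently large fixed grid level $\rho_1=\rho\eta^{-i}$, all stages down to that level terminate. The resulting point is bounded and lies within $o(1)$ of $\beta^*$.

PROOF. Choose $R>\|\beta^\circ\|+1$ with $\frac12(1-c-\bar\zeta)R^2-gR>\mathcal L(0)+1$, and let $\rho_1\ge2(\sigma+2R+\delta)$. In these stages the objective is at least $\phi_{\rho_1w}$. By (5.3) and confinement, the polygon cannot reach $\|u\|=R$. So it is bounded and the stages terminate.

Let $\beta$ be the resulting point, $h=\beta-\beta^*$ and $\ell=w\|h\|_1$. Use (5.1), Lemma 5.1(ii) and (iii), and the inequality $(x-\ell)_+^2\ge x^2-2x\ell$. They give
$$\mathcal L(\beta)-\mathcal L(\beta^*)\ge\tfrac{1-c}2\|h\|^2-(\sigma+R)\ell-o(1),$$
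$$\tfrac12h^T\nabla^2\mathcal L\,h\ge\tfrac{1-c}2\|h\|^2-(R+\delta)\ell-o(1).$$
The left sides add up to $\nabla\mathcal L(\beta)^Th$. For every $\xi\in\partial\|\beta\|_1$ we also have
$$(\nabla\mathcal Q_\lambda(\beta)+\lambda\xi)^Th\ge\rho_1\ell-\bar\zeta\|h\|^2-o(1).$$
For some $\xi$, the stopping rule bounds the sum of all three left sides by $\rho_1\ell/4$. Hence $(1-c-\bar\zeta)\|h\|^2+\rho_1\ell/4\le o(1)$. □

PROOF OF THEOREMS 4.4 AND 4.5. After Lemma 5.6, a fixed number of stages remain. We treat them in order, passing to subsequences so that their starting values $r_0$ converge.

*Stages above the end.* Consider a level $\rho'>\rho_{\rm end}$, put $r_*=r(\rho')$, and suppose that $\zeta r_*<\delta$ and $r_0\in[\delta,r_*]$. The function $x\mapsto H_{\rho'}(\sqrt x)$ is concave, so
$$G(r,z)-F(r)\ge\tfrac12\Big(\min\Big\{1,\frac{\rho'}{\sqrt{\sigma^2+r^2+z^2}}\Big\}-c-\bar\zeta\Big)z^2 .$$
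By (5.2), the bracket at $(r_*,0)$ equals $(1-c)(\delta/r_*-\zeta)>0$. Thus $(r_*,0)$ is a strict local minimizer of $G$. For every small $\kappa>0$, the minimum of $G$ on the circle of radius $\kappa$ about it exceeds $F(r_*)$ by some $\kappa'>0$.

The flow $\bar r$ stays in $[\delta,r_*]$ and tends to $r_*$. Choose $T$ with $r_*-\bar r(T)<\kappa/2$ and $F(\bar r(T))<F(r_*)+\kappa'/2$. By Lemma 5.4, the first iterate after time $T+1$ lies within $\kappa$ of $\beta^\circ+r_*e$ and has objective at most $F(r_*)+\kappa'/2+o(1)$. By (5.3), (5.7) and confinement, the polygon never leaves that ball afterwards.

Since $\kappa$ is arbitrary, all iterates of the stage are bounded and lie within $o(1)$ of the segment $\{\beta^\circ+re:\delta\le r\le r_*\}$. So the stage terminates. As $r(\cdot)$ is nonincreasing, the condition on $r_0$ holds again if the next level exceeds $\rho_{\rm end}$.

This proves result 1 of Theorem 4.4. In the last stage, Lemma 5.5(i) forces $F'(r)=0$. The only zero in $[\delta,r(\rho)]$ is $r(\rho)$, which proves Theorem 4.5.

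*Stages below the end.* Now let $\rho<\rho_{\rm end}$. The previous argument covers all levels above $\rho_{\rm end}$, because $\zeta r_{\rm end}<\delta$. At a level below $\rho_{\rm end}$, the flow satisfies $\bar r(T)\to\infty$ and $F(\bar r(T))\to-\infty$.

Along a subsequence, the clock time at which such a stage stops is either bounded or tends to infinity. A stage that never stops counts as the second case. In the first case, (5.9) gives a bounded output within $o(1)$ of some $\beta^\circ+r_0e$ with $r_0\ge\delta$, and we continue with the next stage. Lemma 5.5(i) excludes this case in the last stage.

So the second case occurs in some stage. There, (5.9) and (5.10) show that the norm exceeds any fixed $M$ and the objective falls below $-M$. Later steps only lower the objective, which proves result 2. For the $\ell_1$ penalty, take $M$ larger than the constant in Lemma 5.5(ii). The stopping rule can then never be met, and the termination property gives result 3. □

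PROOF OF PROPOSITION 4.6. Lemma 5.1(iii) gives $f$ with $\|Ae-Af\|=o(1)$. Put $v=e-f$, so that $w\|v\|_1=1+o(1)$. By (5.1), $v^T\nabla^2\mathcal L\,v=-c+o(1)$. The penalty grows at most linearly, so the objective is unbounded below. For bounded $\beta$, (5.1) also gives
$$\nabla\mathcal L(\beta)^Tv=-c\,e^T(\beta-\beta^*)-\delta+o(1).$$
The left side is at most $\rho+o(1)$ in absolute value. □

**6. Discussion.** The factor $\mu$ measures how much more $\widehat K$ fluctuates than a sample covariance matrix with the same mean. By (5.1), this excess acts as a negative ridge of size $\mu-1$ on the original scale. For Kendall's tau it is only $\pi/3-1\approx0.047$, but it is enough to end the path. An $\ell_1$ side constraint (Loh and Wainwright, 2012) or a positive semidefinite projection (Datta and Zou, 2017) prevents divergence by changing the problem. Our results identify the range of $\lambda$ in which path following needs neither.

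The results have three limits. First, the constants are proved for independent Gaussian covariates, and we do not treat correlated or heavy-tailed designs. Second, the step sizes must tend to zero. Third, for SCAD and MCP the curve is established only while $\zeta r(\rho)<\delta$. With customary concavity parameters and the elliptical design loss, this range includes the loss of consistency but generally stops short of $\rho_{\rm end}$.

**7. Numerical Values.** Table 1 evaluates the formulas of §4 for the elliptical design loss with the $\ell_1$ penalty and a diffuse signal. The entries are limits, not simulation results.

TABLE 1. *Critical values of $\lambda/w$, and the factor by which the limit exceeds $\beta^*$ at the end of the path.*

| $B^2$ | Consistency is lost | Path ends | Inflation |
|---|---|---|---|
| 0.25 | 0.920 | 0.089 | 2.39 |
| 0.50 | 0.773 | 0.094 | 1.97 |
| 0.90 | 0.446 | 0.087 | 1.53 |

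**8. Conclusion.** For the two losses studied here, the $\ell_1$ regularization path has a deterministic limit and ends at an explicit positive multiple of the noise level. It remains open what SCAD and MCP do once $\zeta r(\rho)\ge\delta$, and how the thresholds depend on the tails and correlations of an elliptical design.

## APPENDIX A: PROOF OF LEMMA 5.1

For Gaussian scores, bounds like (ii) follow from Gordon's theorem (Zhou et al., 2021). Rank scores are uniform, so we argue directly, using a hierarchical union bound like that in the generalized random energy model (Derrida, 1985). Part (iii) is a quotient property in the sense of Wojtaszczyk (2010), with the exact constant.

In this appendix $A$ and $\varepsilon$ are uncentered. Centering is a contraction and changes $\varepsilon$ and $Ae$ by $o_P(1)$, so it preserves (i) and (iii). For (ii) we include an intercept.

Fix $\gamma>0$ and let $m=\lceil\gamma/w^2\rceil$. Then $m\to\infty$, $(m+s)\log\Lambda=o(n)$, and

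$$\log\binom dm\le(\gamma/2+o(1))n. \tag{A.1}$$

Thus a net of mesh $1/\Lambda$ for a bounded set of dimension $O(m+s)$ has $e^{o(n)}$ points. If a vector is cut into blocks $u_0,u_1,\dots$ of size $m$ in order of decreasing magnitude, then

$$\|u_i\|\le\|u_{i-1}\|_1/\sqrt m\le w\|u_{i-1}\|_1/\sqrt\gamma\qquad(i\ge1). \tag{A.2}$$

**A.1. Proof of (i).** If $\xi\in\mathbb R^n$ satisfies $\mathbb Ee^{v^T\xi}\le e^{\|v\|^2/2}$ for all $v$, then $\mathbb P(\|\xi\|>\sqrt n+x)\le e^{-x^2/2}$ (Hsu, Kakade and Zhang, 2012). This applies to $\sqrt nAu$ for a unit vector $u$. By (A.1) and a net, with high probability $\|Au\|\le(2+\sqrt\gamma)\|u\|$ for all $m$-sparse $u$. Summing over blocks and using (A.2) gives (i).

**A.2. Proof of (ii).** We first prove a bound for one block. Let $z$ be deterministic with $\|z\|\le C$, and let $v$ be a unit vector with $\|v\|_\infty=o(1)$. Put $D=\sqrt{\|z\|^2+1}$. We claim that, uniformly in $x\ge0$,

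$$\mathbb P(\|z-Av\|\le D-x)\le e^{-nx^2/2+o(n)}. \tag{A.3}$$

Let $\xi=\sum_jv_jV_j$ and $M(t)=\mathbb E\exp\{-h(t-\xi)^2/2\}$ for bounded $h\ge0$. By the central limit theorem, uniformly for bounded $t$,
$$M(t)=(1+o(1))(1+h)^{-1/2}\exp\{-ht^2/(2+2h)\}.$$
For arbitrary $t$, use $(t-\xi)^2\ge2t'(t-\xi)-t'^2$ with $t'=t/(1+h)$. The sub-Gaussian bound gives $M(t)\le\exp\{-ht^2/(2+2h)\}$, which loses only the bounded factor $\sqrt{1+h}$.

At most $C^2n/K^2$ coordinates of $\sqrt nz$ exceed $K$ in magnitude. Multiply over rows, let $K\to\infty$, and use $\log(1+h)\ge h/(1+h)$. This gives
$$\mathbb E\exp\{-nh\|z-Av\|^2/2\}\le\exp\{-nhD^2/(2+2h)+o(n)\}.$$
Markov's inequality with $1+h=D/(D-x)$ proves (A.3) for $x$ bounded away from $D$. Monotonicity extends it to $x\le D$, and the event is empty for $x>D$.

*Decomposition.* By homogeneity, assume $|a|+\|u\|_*\le1$. Let $\gamma$ be small. Let $u_0$ be the restriction of $u$ to $S$ and its $m$ largest other coordinates, and let $u_1,u_2,\dots$ be the following blocks of size $m$. For $i\ge1$, the norms $r_i=\|u_i\|$ are nonincreasing and sum to at most $\gamma^{-1/2}$, and $\|u_i\|_\infty\le m^{-1/2}$.

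Let $k\le\gamma^{-3}$ be the number of $i\ge1$ with $r_i\ge\gamma^{5/2}$, and put $u'=\sum_{i>k}u_i$. Then $\|u'\|\le\gamma$. Part (i) with parameter $1/\gamma$ gives

$$\|Au'\|\le w\|u'\|_1+C\sqrt\gamma. \tag{A.4}$$

For an intercept $|a'|\le C$, define
$$D_i=\|a\varepsilon-a'\mathbf 1/\sqrt n-A(u_0+\dots+u_i)\| .$$
By (i), centering corresponds to such an intercept, and with high probability all $D_i$ are at most a constant $C_\gamma$.

*The first block.* An $n\times p$ matrix with independent isotropic sub-Gaussian rows has singular values within $C(\sqrt p+x)$ of $\sqrt n$, with probability at least $1-2e^{-x^2}$ (Vershynin, 2012, Theorem 5.39). Apply this to the intercept, the standardized residual, the scores in $S$ and any $m$ other scores. With (A.1) we obtain, uniformly,

$$D_0\ge\sqrt{a^2\sigma^2+\|u_0\|^2}-C\sqrt\gamma. \tag{A.5}$$

*The later blocks.* For $1\le i\le k$ set
$$\xi_i=\big(\sqrt{D_{i-1}^2+r_i^2}-D_i\big)_+/r_i,$$
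and replace it by zero if $D_{i-1}>C_\gamma$. For fixed parameters, the columns used by $u_i$ are independent of everything used earlier. Also $\xi_i$ is bounded by a constant. Integrating (A.3) therefore gives $\mathbb E(e^{n\xi_i^2/2}\mid\text{earlier blocks})\le e^{o(n)}$, and so
$$\mathbb P(\xi_1^2+\dots+\xi_i^2>x)\le e^{-nx/2+o(n)}.$$

By (A.1), the possible tuples $(a,a',u_0,\dots,u_i)$ have a support-preserving net of mesh $1/\Lambda$ and size $\exp\{(i+1)\gamma n/2+o(n)\}$. Take a union bound for each $i\le\gamma^{-3}$. Then pass from the net to all tuples using (i) and $r_j\ge\gamma^{5/2}$. With high probability, for all tuples and all $i\le k$,
$$\sum_{j\le i}\xi_j^2\le(i+2)\gamma,\qquad\text{and hence}\qquad\sum_{j\le i}\xi_j\le(i+1)\sqrt\gamma .$$
Since the $r_i$ are nonincreasing, summation by parts and (A.2) give
$$\sum_{i=1}^k\xi_ir_i\le\sqrt\gamma\Big(r_1+\sum_{i=1}^kr_i\Big)\le\sqrt\gamma+w\|u-u'\|_1 .$$

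The map $x\mapsto\sqrt{x^2+r_i^2}$ is increasing and $1$-Lipschitz on $[0,\infty)$. Iterating $D_i\ge\sqrt{D_{i-1}^2+r_i^2}-\xi_ir_i$ from (A.5) yields
$$D_k\ge\sqrt{a^2\sigma^2+\|u-u'\|^2}-w\|u-u'\|_1-C\sqrt\gamma .$$
Combine this with (A.4) and $\|u'\|\le\gamma$. The constant $C$ does not depend on $\gamma$, so (ii) follows.

**A.3. Proof of (iii).** The entries of $\sqrt n\varepsilon$ and $\sqrt nAe$ are uncorrelated and have bounded fourth moments. The law of large numbers gives the norm of $z$. By a finite net of the unit circle, it suffices to find $f$ for one fixed pair $(a,r)$.

Condition on $\bar z=z/\|z\|$, which satisfies $\sum_i\bar z_i^4=O_P(1/n)$. The variables $\xi_j=\sum_i\bar z_iV_{ij}$, $j\notin S$, are then i.i.d. For fixed $\kappa>0$, the coordinates with $|\bar z_i|>\kappa/\sqrt\Lambda$ carry squared mass $O_P(\Lambda/n)=o_P(1)$. Moreover $\log\mathbb Ee^{tV_1}$ lies in $[0,t^2/2]$ and is asymptotic to $t^2/2$ at zero. Hence, for every $h$,
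$$\Lambda^{-1}\log\mathbb Ee^{h\sqrt\Lambda\xi_j}\to h^2/2 .$$
The Gärtner–Ellis theorem gives
$$\mathbb P\{\xi_j>(1-\kappa)\sqrt{2\Lambda}\}=e^{-\{(1-\kappa)^2+o(1)\}\Lambda}\gg n/d .$$

So with high probability there is a set $J$ of $n$ such columns. Put $f=\mathbf 1_J/(nw)$. Then $w\|f\|_1=1$, $\|f\|=(2\Lambda)^{-1/2}$ and $\bar z^TAf\ge1-\kappa$. Part (i) with large $\gamma$ gives $\|Af\|\le1+o_P(1)$. Thus $\|Af-\bar z\|^2\le2\kappa+o_P(1)$. Let $\kappa\to0$. □

## APPENDIX B: JUSTIFICATION OF ASSUMPTION 4.1

For the corrected Lasso loss, take the observations divided by $\sqrt\mu$ as scores. The matrix in Assumption 4.1(b) is then zero.

For the elliptical design loss, let $U_{ij}$ be the standard normal distribution function applied to the $i$th observation of variable $j$, and put $V_{ij}=\sqrt3(2U_{ij}-1)$. Uniform variables satisfy the moment generating function bound in (a). The formula for $\beta^\circ$ is the classical formula for Spearman's correlation of a Gaussian pair. It remains to prove (b).

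**B.1. The Degenerate Part.** Define vectors indexed by pairs $i<i'$:
$$\ell_j=\tbinom n2^{-1/2}(2U_{ij}-2U_{i'j}),\qquad k_j=\tbinom n2^{-1/2}\{\operatorname{sign}(U_{ij}-U_{i'j})-2(U_{ij}-U_{i'j})\}.$$
With $\widehat\Gamma$ centered,
$$\widehat\tau_{jl}=\langle\ell_j+k_j,\ell_l+k_l\rangle,\qquad\langle\ell_j,\ell_l\rangle=\frac{2n}{3(n-1)}\widehat\Gamma_{jl}.$$
The kernel of $k_j$ is bounded by $1$, has mean square $1/3$, and has conditional mean zero given either argument.

Martingale differences satisfy $\|\sum_id_i\|_{L^p}^2\le(p-1)\sum_i\|d_i\|_{L^p}^2$ for $p\ge2$ (Rio, 2009). Applying this once in each index gives $\|\langle v,k_j\rangle\|_{L^p}\le Cp\|v\|/n$ for fixed $v$. Hence

$$\mathbb Ee^{h\langle v,k_j\rangle}\le e^{Ch^2\|v\|^2/n^2}\qquad\text{for }|h|\,\|v\|\le n/C. \tag{B.1}$$

Let $Z_{jl}=\langle k_j,k_l\rangle+\langle k_j,\ell_l\rangle+\langle\ell_j,k_l\rangle$ for $j\ne l$, and $Z_{jj}=0$. By (B.1), with high probability every pair of independent variables satisfies

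$$|Z_{jl}|\le C\log d/n=o(w). \tag{B.2}$$

We show that the covariate block of $Z$ is negligible. Let $m=\lceil w^{-2}\rceil$. By (A.2), it suffices to show that $u^TZu\to0$ uniformly over unit $2m$-sparse vectors. We may restrict to a $1/4$-net on each support, and there are at most $e^{Cn}$ net points in total.

Fix $\kappa>0$. The entries of $u$ larger than $\kappa$ in magnitude have $\ell_1$ norm at most $1/\kappa$. By (B.2), the terms involving them contribute $o(w)\sqrt m/\kappa=o(1)$. So assume $\|u\|_\infty\le\kappa$ and $\|u\|\le1$. Then
$$\tfrac12u^TZu=\sum_ju_j\Big\langle k_j,\sum_{l<j}u_lk_l\Big\rangle+\sum_ju_j\Big\langle k_j,\sum_{l<j}u_l\ell_l\Big\rangle+\sum_ju_j\Big\langle k_j,\sum_{l>j}u_l\ell_l\Big\rangle .$$
Each sum is a martingale over columns, the last in reverse order.

Delete an increment whenever its inner sum has norm above a large constant. By (B.1) with $h=n/(C\kappa)$ and the maximal inequality, each truncated martingale ever exceeds $x\in(0,1)$ in absolute value with probability at most
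$$2\exp\{-xn/(C\kappa)+C/\kappa^2\}.$$
For small $\kappa$ this beats the size of the net.

With high probability no increment is in fact deleted. For the sums of the $\ell_l$ this follows from Lemma 5.1(i). For the sums of the $k_l$ it follows by induction on $j$, since $\|\sum_{l\le j}u_lk_l\|^2$ is at most $1$ plus twice the first martingale at time $j$. As $x$ is arbitrary, the block is negligible.

**B.2. The Sine Transform.** Hoeffding's inequality for $U$-statistics gives $\|k_j\|^2\to1/3$ and $\langle k_j,\ell_j\rangle\to0$, uniformly in $j$. So on the covariate block, $\widehat\tau-\frac23\widehat\Gamma-\frac13I$ is negligible.

The same inequality gives $|\widehat\tau_{jl}|\le C\sqrt{\log d/n}$ for all independent pairs. Replacing $\sin(\pi\widehat\tau_{jl}/2)$ by $\pi\widehat\tau_{jl}/2$ changes such an entry by $O((\log d/n)^{3/2})=o(w^2)$, which is negligible. Up to a negligible matrix, the covariate block of $\widehat R=\sin(\pi\widehat\tau/2)$ therefore equals
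$$\frac\pi2\Big(\frac23\widehat\Gamma+\frac13I\Big)-\Big(\frac\pi2-1\Big)I=I+\frac\pi3(\widehat\Gamma-I).$$

Now consider row $0$ of $\widehat R-\Sigma-\frac\pi3(\widehat\Gamma-\Gamma)$. Its entries outside $S\cup\{0\}$ are $o(w)$ by (B.2). Its other entries have mean square $O(1/n)$, because $\Sigma_{0j}=\sin(\frac\pi2\mathbb E\widehat\tau_{0j})$. Their Euclidean norm is thus $O_P(\sqrt{s/n})$. So the whole matrix is negligible.

Finally, Lemma 5.1(i) now gives $|v^T\widehat Rv'|\le C\|v\|_*\|v'\|_*$. Multiplying rows and columns by $\widehat\sigma_j=1+o_P(1)$ therefore changes $\widehat R$ by a negligible matrix. □
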